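# Greedy Planning with Expectation Models: Convergence and the Exact Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Dyna (Wan et al., 2019) plans with an expectation model and a linear value function. Its convergence theorem covers one fixed policy, a fixed model and i.i.d. search control, and gives no rate. With greedy actions the objective becomes non-convex and non-smooth, and the projected Bellman operator need not be a contraction. We treat this case without smoothing, projection or an action gap. Specifically, we 1) identify the exact condition under which the planning problem has a unique solution for all rewards, 2) prove that under this condition Gradient Dyna converges at the iterated-logarithm rate, also with Markovian search control and a model learned online, 3) give a variant of the same cost whose last iterate attains the local minimax risk *including its constant*, with an explicit dimension-free remainder, and 4) show that the variant converges geometrically when the planner can sweep its stored feature vectors.

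## 1 Introduction

An expectation model predicts the expected reward and the expected next feature vector. Wan et al. (2019) showed that nothing more is needed for planning when the value function is linear. Their main result, Theorem 6.1, says that Gradient Dyna converges for a fixed policy if the TD matrix of that policy is non-singular. Kudashkina et al. (2021) took expectation models to control, using greedy one-step backups of a state-value function, and studied the resulting planners empirically. Does the guarantee survive when actions are greedy? If it does, how accurate can a planner be after $n$ queries?

The closest results are model-free. The analysis of Greedy-GQ by Maei et al. (2010) is asymptotic. Its finite-time analyses use a smooth policy and bound a gradient norm (Wang and Zou, 2020; Xu and Liang, 2021; Wang et al., 2022). Zap Q-learning handles the exact maximum under a non-degeneracy condition, but the discussion of its rate assumes smoothness at the solution and leaves a tightness step open (Chen et al., 2020). Linear Q-learning and approximate value iteration converge under diagonal dominance or contraction conditions (Lim and Lee, 2025). Non-asymptotic instance-optimal bounds are known for smooth strongly convex objectives (Li et al., 2022) and for contractions (Mou et al., 2022).

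We assume only that the TD matrix of every policy is non-singular. Theorem 4.1 extends the theorem of Wan et al. to control, with their updates unchanged, and adds a sharp almost sure rate. Theorem 5.1 is our strongest result. For a variant of Gradient Dyna, it determines the error of the last iterate up to a term of order $n^{-3/4}$. That term depends polynomially on the conditioning, and not on the number of features, states or actions. Proposition 5.1 shows that no method has a smaller leading term. Ties between greedy actions at the solution are allowed throughout. The proofs are in the supplementary materials.

## 2 Problem Setting

The value of a feature vector $\phi\in\mathbb R^m$ is approximated by $\phi^\top w$. An expectation model consists of a reward function $\hat r(\phi,a)$ and a next-feature function $\hat x(\phi,a)$, both arbitrary. The discount factor is $\gamma$.

To treat evaluation and control together, we let search control produce *queries* $z=(\phi,U)$. Here $U$ is a non-empty finite menu of actions, from which the planner chooses greedily. In control, $U$ is the whole action set. To evaluate a policy, search control draws an action from that policy and offers it as a singleton menu. Queries lie in a finite set $\mathcal Z$; the proof of Wan et al. also takes the domain of the model to be finite. Define

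$$\psi(z,a)=\phi-\gamma\hat x(\phi,a),\qquad \Delta(z,a;w)=\hat r(\phi,a)-\psi(z,a)^\top w,\qquad \Delta(z;w)=\max_{a\in U}\Delta(z,a;w).$$

We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. We scale the features so that $|\phi|\le1$ and $|\psi|\le1$. For Gradient Dyna this only multiplies both step sizes by one constant.

Let $\mathcal F_k$ be the history before the query $z_k$. The iterates and step sizes with index $k$ are $\mathcal F_k$-measurable. Search control must have long-run frequencies $\zeta(z)>0$ in the following sense.

**Assumption 2.1.** For each $z\in\mathcal Z$,

$$\mathbb I(z_k=z)-\zeta(z)=M_k(z)+H_k(z)-H_{k+1}(z),$$

where $M_k$ and $H_k$ are uniformly bounded, $M_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[M_k\mid\mathcal F_k]=0$.

I.i.d. queries satisfy this with $H\equiv0$. Repeated sweeps of $\mathcal Z$, each in any adaptively chosen order, satisfy it with $M\equiv0$. By the Poisson equation, so does any function of a finite irreducible Markov chain. This covers planning from the last observed feature vector, or from a sliding buffer, under a fixed behavior policy.

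## 3 When Is Greedy Planning Well Posed?

Let

$$f(z;w)=\Delta(z;w)\,\phi,\qquad F(w)=\mathbb E_\zeta[f(z;w)],\qquad C=\mathbb E_\zeta[\phi\phi^\top].$$

The model-based mean square projected Bellman error (MB-MSPBE) is $J(w)=F(w)^\top C^{-1}F(w)$. In control, $F(w)=0$ is the projected Bellman optimality equation of the model.

A *policy* $\pi$ assigns to each query a distribution on its menu. We write $\psi(z,\pi)$ and $\Delta(z,\pi;w)$ for the corresponding averages, and $A_\pi=\mathbb E_\zeta[\phi\,\psi(z,\pi)^\top]$. These matrices form a compact convex set.

**Assumption 3.1.** $A_\pi$ is non-singular for every policy $\pi$.

With singleton menus this is the assumption of Wan et al. It does not require TD updates to be stable. For example, take $\phi=1$, $\gamma=0.9$ and two actions with $\hat x=2$ and $\hat x=3$. Then every $A_\pi$ is negative.

Let $\sigma\in(0,1]$ be the least singular value of the matrices $A_\pi$. Since $\sigma^2|u|^2\le|A_\pi^\top u|^2\le u^\top Cu$, we have $\sigma^2I\preceq C\preceq I$. Let $\mu=\min_\pi\lambda_{\min}(A_\pi^\top C^{-1}A_\pi)$, which lies in $[\sigma^2,1]$.

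**Proposition 3.1.** If Assumption 3.1 holds, then $F$ has exactly one zero $w^*$, and

$$\sigma|w-w'|\le|F(w)-F(w')|\le|w-w'|\quad\text{for all }w,w'.\tag{1}$$

If it fails and distinct queries have distinct feature vectors, as in control, then $F$ has more than one zero for some reward function.

This is a version of the P-matrix uniqueness theory for piecewise affine equations (see Sznajder and Gowda, 1995). We include a direct proof.

## 4 Gradient-based Dyna-style Planning with Greedy Actions

Algorithm 1 uses the two updates of Wan et al., written with $G_k=-V_k^\top$ in place of their matrix $V_k$. The model $\{\hat x_k,\hat r_k\}$ may change at every step. Its distance from $\{\hat x,\hat r\}$ is $\varepsilon_k=\max_{z,a}(|\hat r_k-\hat r|+|\hat x_k-\hat x|)$.

> **Algorithm 1: Gradient Dyna with greedy actions**
>
> For $k=1,2,\dots$
> 1. Receive $z_k=(\phi_k,U_k)$.
> 2. Choose $a_k\in U_k$ maximizing $\hat r_k(\phi_k,a)+\gamma\hat x_k(\phi_k,a)^\top w_k$.
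> 3. Set $\psi_k=\phi_k-\gamma\hat x_k(\phi_k,a_k)$ and $\Delta_k=\hat r_k(\phi_k,a_k)-\psi_k^\top w_k$.
> 4. $w_{k+1}=w_k+\alpha_kG_k^\top\phi_k\Delta_k$.
> 5. $G_{k+1}=G_k+\beta_k(\phi_k\psi_k^\top-\phi_k\phi_k^\top G_k)$.

For a fixed policy, $G_k$ converges on its own, and the original proof rests on this. In control, the target of $G_k$ is a discontinuous function of $w_k$. We therefore use only time averages of $G_k$, together with a quantitative chain rule for $F$.

**Theorem 4.1 (Convergence of Gradient Dyna for Evaluation and Control).** Consider Algorithm 1 and fix $\nu\in(0,\mu)$. There is $\lambda_0>0$, depending only on $\sigma$ and $\mu-\nu$, with the following property. If, with probability one,

1. Assumptions 2.1 and 3.1 hold, and $\varepsilon_k\to0$;
2. $\alpha_k,\beta_k>0$, $\sum\alpha_k=\sum\beta_k=\infty$ and $\sum(\alpha_k^2+\beta_k^2)<\infty$, and both sequences have bounded variation unless $H\equiv0$;
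3. either all menus are singletons, or $\alpha_k/\beta_k$ has bounded variation and a limit below $\lambda_0$;

then $w_k\to w^*$ with probability one, from any $w_1$ and $G_1$. If also $\alpha_k=\alpha_1/k$ with $\alpha_1\nu\ge1/2$, and $\varepsilon_k=O(\sqrt{\log\log k/k})$, then with probability one

$$|w_k-w^*|=O\big(\sqrt{\log\log k/k}\big).$$

Singleton menus, i.i.d. queries and $\varepsilon_k=0$ give back the theorem of Wan et al. Our value of $\lambda_0$ is extremely small, but it need not be known: condition 3 holds whenever $\alpha_k/\beta_k$ decreases to zero.

The rate is attained. Take i.i.d. uniform signs $\phi_k=\pm1$, with $\hat x=0$, $\hat r=1$, $G_1=1$ and $\alpha_k=1/k$. Then $w_{k+1}$ is the mean of $k$ signs, and the law of the iterated logarithm applies.

### 4.1 Why the Original Step-Size Conditions Are Not Enough

Evaluation needs no relation between $\alpha_k$ and $\beta_k$. Control does, at least when step sizes may depend on the past.

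**Proposition 4.1.** There is an example with two features, i.i.d. queries, a fixed model and $\mathcal F_k$-measurable step sizes in which conditions 1 and 2 of Theorem 4.1 hold, but $w_k\not\to w^*$ with probability one.

## 5 Recursive Gradient Dyna

We make two changes to reach the best possible accuracy. First, $G_k$ becomes a plain moving average of $\phi_k\psi_k^\top$. Second, the sample $\Delta_k\phi_k$ is replaced by a running estimate $g_k$ of $F(w_k)$. The recursion for $g_k$ is that of ROOT-SGD (Li et al., 2022), which builds on SARAH (Nguyen et al., 2017). Filtered Jacobians were used for non-smooth composite problems by Ruszczyński (2020), who proved asymptotic convergence with a single time scale.

> **Algorithm 2: Recursive Gradient Dyna**
>
> Set $g_1=0$ and $G_1=0$. For $k=1,\dots,n$:
> 1. $w_{k+1}=w_k+\alpha G_k^\top g_k$.
> 2. Receive $z_k$. Choose $a_k$ greedy for $w_k$, with a fixed rule for ties. Set $\psi_k=\psi(z_k,a_k)$.
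> 3. $G_{k+1}=G_k+4\alpha(\phi_k\psi_k^\top-G_k)$.
> 4. $g_{k+1}=f(z_k;w_{k+1})+(1-1/k)\big(g_k-f(z_k;w_k)\big)$.

A step uses the same model outputs as a step of Algorithm 1 and has the same cost, $O(m^2+m|U_k|)$. Let $\Sigma$ be the covariance of $f(z;w^*)$ under $\zeta$, and let $s^2=\operatorname{tr}\Sigma$.

**Theorem 5.1 (Exact Rate of Recursive Gradient Dyna).** Consider Algorithm 2. There is an absolute constant $K$ such that if

1. Assumption 3.1 holds, the model is fixed, and the queries are i.i.d. with law $\zeta$;
2. $\alpha=n^{-1/2}$ and $n\ge K\sigma^{-24}$;

then, with $R_n=K\sigma^{-6}\big(s+\sigma^{-2}|w_1-w^*|\big)n^{-3/4}$,

$$\Big\|F(w_{n+1})+\frac1n\sum_{k=1}^nf(z_k;w^*)\Big\|_2\le R_n.\tag{2}$$

In particular,

$$\|w_{n+1}-w^*\|_2\le\frac{s}{\sigma\sqrt n}+\frac{R_n}{\sigma},\qquad \left|\sqrt{\mathbb EJ(w_{n+1})}-\sqrt{\frac{\operatorname{tr}(C^{-1}\Sigma)}{n}}\right|\le\frac{R_n}\sigma.$$

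Moreover, $\sqrt n(w_{n+1}-w^*)$ converges in law to $(F')^{-1}(Y)$, where $Y\sim\mathcal N(0,\Sigma)$ and $F'$ is the directional derivative map of $F$ at $w^*$.

The step size uses no knowledge of the problem. With ties at $w^*$, the map $F'$ is piecewise linear and the limit need not be Gaussian. Even then, the constant $\operatorname{tr}(C^{-1}\Sigma)$ is optimal.

**Proposition 5.1.** Suppose

1. Assumption 3.1 holds at $\zeta$;
2. $\hat w_n$ is any function of the model and of $n$ i.i.d. queries.

Then, with $J_{\zeta'}$ the MB-MSPBE under the query law $\zeta'$,

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{\|\zeta'-\zeta\|_1\le c/\sqrt n}n\,\mathbb E_{\zeta'}J_{\zeta'}(\hat w_n)\ \ge\ \operatorname{tr}(C^{-1}\Sigma).$$

Algorithm 2 with $\alpha=n^{-1/2}$ attains equality.

This bound concerns planners that see $\zeta$ only through samples. A planner that stores $\mathcal Z$ and $\zeta$ can compute $F(w)$ in one sweep and do much better. For evaluation, geometric convergence of this kind is due to Du et al. (2017).

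**Theorem 5.2 (Geometric Convergence with Sweeps).** Consider Algorithm 2 with the factor $1-1/k$ replaced by $1$, run in rounds. Each round starts from the last weights of the previous round, with $G_1=0$ and with $g_1=F(w_1)$ computed by a sweep. If condition 1 of Theorem 5.1 holds, then there are a step size $\alpha=\Theta(\sigma^7)$ and a round length $O(\sigma^{-9})$ for which each round at least halves $\mathbb E|F(w)|^2$. Hence

$$O\big((|\mathcal Z|+\sigma^{-9})\log(1/\epsilon)\big)$$

queries reduce it by a factor $\epsilon\le1/2$. The implied constants are absolute.

The proofs of the three theorems use only that $\Delta(z;\cdot)$ is a maximum of affine functions. Taking $z$ to be a transition, they also apply to the projected equation of linear Q-learning under a fixed sampling distribution.

## 6 Conclusion

The condition that makes greedy planning well posed also makes Gradient Dyna converge, and a variant of the same cost attains the exact optimal error. Our results concern the solution $w^*$ of the projected equation; the quality of its greedy policy still depends on the features and the model. The finite-time bounds are for the variant with i.i.d. queries, and we have not optimized their powers of $\sigma$. We do not know whether Algorithm 1 itself has finite-time bounds polynomial in $1/\sigma$.

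# Supplementary Materials

## 1 Proofs

### Proof of Proposition 3.1

Fix $z$, and let $a$ and $a'$ be greedy for $w$ and $w'$. Then

$$-\psi(z,a')^\top(w-w')\le\Delta(z;w)-\Delta(z;w')\le-\psi(z,a)^\top(w-w').$$

Some mixture of $a$ and $a'$ gives equality. Hence $F(w)-F(w')=-A_\pi(w-w')$ for a policy $\pi$, which proves (1). By (1) the image of $F$ is closed, and by invariance of domain it is open. So $F$ is a bijection of $\mathbb R^m$.

Conversely, let $A_\pi d=0$ with $d\ne0$. Set

$$y_z=-\psi(z,\pi)^\top d,\qquad \hat r(\phi,a)=\min\{0,\ y_z+\psi(z,a)^\top d\}.$$

The numbers $y_z+\psi(z,a)^\top d$ have $\pi$-average zero, so one of them is non-negative and one is non-positive. Thus $\Delta(z;0)=0$ and $\Delta(z;d)=\max_a\min\{-\psi(z,a)^\top d,\ y_z\}=y_z$. It follows that $F(0)=0$ and $F(d)=-A_\pi d=0$. **Q.E.D.**

### Two Quantitative Chain Rules

Asymptotic analyses of subgradient methods use a chain rule along paths (Davis et al., 2020). We need versions with error bounds. Define

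$$\operatorname{gap}(\pi,w)=\mathbb E_\zeta[\Delta(z;w)-\Delta(z,\pi;w)]\ge0.$$

It is 2-Lipschitz in $w$ and vanishes when $\pi$ is greedy for $w$. In both lemmas, $t\mapsto\pi_t$ is a piecewise constant family of policies.

**Lemma 1.** For all $x,v\in\mathbb R^m$ and $h,\tau>0$,

$$\Big|F(x+hv)-F(x)+\int_0^hA_{\pi_t}v\,dt\Big|\le\tau|v|+\frac1\tau\int_0^h\operatorname{gap}(\pi_t,x+tv)\,dt.$$

*Proof.* Fix $z$. Let $q(t)=\Delta(z;x+tv)$, which is $|v|$-Lipschitz, and let $\delta(t)=q(t)-\Delta(z,\pi_t;x+tv)$. The two inequalities $q(t\pm\tau)\ge\Delta(z,\pi_t;x+(t\pm\tau)v)$ give

$$\frac{q(t)-q(t-\tau)-\delta(t)}\tau\le-\psi(z,\pi_t)^\top v\le\frac{q(t+\tau)-q(t)+\delta(t)}\tau.$$

Integrate over $[0,h]$. We have

$$\frac1\tau\int_0^h[q(t+\tau)-q(t)]\,dt=\frac1\tau\int_0^\tau[q(h+t)-q(t)]\,dt,$$

which is within $\tau|v|$ of $q(h)-q(0)$. The same holds for the backward difference. Therefore

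$$\Big|q(h)-q(0)+\int_0^h\psi(z,\pi_t)^\top v\,dt\Big|\le\tau|v|+\frac1\tau\int_0^h\delta(t)\,dt.$$

Multiply by $\phi$ and average over $z$. **Q.E.D.**

The next lemma uses the classical fact that a Lipschitz path is nearly straight at most scales (see Dorronsoro, 1985).

**Lemma 2.** Let $p\ge2$ be an integer, $b=p^2$ and $n=b^{b^2}$. Suppose that $\dot x(t)=A_{\pi_t}^\top u$ and $\operatorname{gap}(\pi_t,x(t))\le\Gamma$ on $[0,T]$. Then

$$u^\top\big[F(x(T))-F(x(0))\big]\le-T\min_\pi|A_\pi^\top u|^2+\frac{|u|}p\big(7T|u|+n\Gamma\big).$$

*Proof.* For $0\le j\le b^2$, divide $[0,T]$ into intervals of length $\ell_j=b^jT/n$. Let $v_j(t)$ be the mean of $\dot x$ over the interval containing $t$. The functions $v_j-v_{j-1}$ are orthogonal in $L^2$, and their squared norms sum to at most $T|u|^2$. By Cauchy–Schwarz, some $j\ge1$ has

$$\int_0^T|v_j-v_{j-1}|\le T|u|/b.$$

Let $y(t)=x(0)+\int_0^tv_j$. On an interval $I$ of level $j$, the path $y$ is affine and agrees with $x$ at the endpoints. Also $|x-y|\le\int_I|v_j-v_{j-1}|+2\ell_{j-1}|u|$ on $I$. Hence $\int_0^T|x-y|\le3T\ell_{j-1}|u|$.

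Apply Lemma 1 to $y$ on each $I$, with $\tau=\ell_j/p=p\ell_{j-1}\ge pT/n$, and sum:

$$\Big|F(x(T))-F(x(0))+\int_0^TA_{\pi_t}v_j\,dt\Big|\le\frac{T|u|}p+\frac{T\Gamma+6T\ell_{j-1}|u|}\tau\le\frac{7T|u|+n\Gamma}p.$$

If $\bar\pi$ is the mean policy on $I$, then $v_j=A_{\bar\pi}^\top u$ there. So $u^\top\int_IA_{\pi_t}v_j\,dt=\ell_j|A_{\bar\pi}^\top u|^2$, and the claim follows. **Q.E.D.**

### Proof of Theorem 4.1

Let $t_k=\sum_{i<k}\alpha_i$. We argue on a fixed sample path outside a null set, and "late" means beyond an index that may depend on the path. In Steps 1–4, $K$ and the constants in $O(\cdot)$ depend only on $\sigma$. Let $n$ be as in Lemma 2, with $p$ to be chosen, and set

$$T=n^{-1},\qquad h=n^{-2},\qquad\lambda_0=n^{-3}.$$

**Step 1: the noise and the matrix $G_k$.** Let $Y_k$ be $\mathcal F_k$-measurable and square summable, and of bounded variation unless $H\equiv0$. Then

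$$\sum_kY_k\big(\mathbb I(z_k=z)-\zeta(z)\big)\ \text{converges for every }z.\tag{3}$$

This follows from martingale convergence for the $M$ part and summation by parts for the $H$ part. It applies to $Y_k=\alpha_k$ and to $Y_k=\beta_k$.

Divide the late indices into windows with $\ell=\sum\beta_i\in[\sigma^2/2,\sigma^2]$. The factors $I-\beta_i\phi_i\phi_i^\top$ have norm at most one, so their product over a window is within $\ell^2/2$ of $I-\sum\beta_i\phi_i\phi_i^\top$. By (3), the norm of the product is at most

$$1-\ell\sigma^2+\ell^2/2+o(1)\le1-\sigma^4/8.$$

The terms $\beta_i\phi_i\psi_i^\top$ add at most $2\sigma^2$ per window. Hence $|G_k|\le20/\sigma^2$ for late $k$. Since $\sum\alpha_k\beta_k<\infty$, (3) now applies to $Y_k=\alpha_kG_k$ as well.

Suppose all menus are singletons, so that there is one matrix $A$. Then $G_k-C^{-1}A$ obeys the same recursion with forcing $\beta_i(\phi_i\psi_i^\top-\phi_i\phi_i^\top C^{-1}A)$. By (3) and $\varepsilon_i\to0$, the partial sums of this forcing within a window tend to zero. Consecutive partial products differ by at most $\beta_i$, so summation by parts shows that its contribution over a window is $o(1)$. Thus $G_k\to C^{-1}A$ in this case.

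**Step 2: time averages of $G_k$.** Let $I$ be a late interval of indices with $h_I=\sum_I\alpha_i\in[h/2,2h]$. By (3), every query occurs in $I$. Let $\pi_I(\cdot\mid z)$ be the $\alpha$-weighted distribution of the actions taken at $z$ during $I$. We claim that

$$\Big|\sum_I\alpha_iG_i-h_IC^{-1}A_{\pi_I}\Big|\le K\lambda_0.\tag{4}$$

For singleton menus this follows from Step 1. Otherwise, the update of $G_k$ and (3) give

$$\sum_I\frac{\alpha_i}{\beta_i}(G_{i+1}-G_i)=\sum_I\alpha_i(\phi_i\psi_i^\top-\phi_i\phi_i^\top G_i)=h_IA_{\pi_I}-C\sum_I\alpha_iG_i+o(1).$$

By summation by parts and condition 3, the left side has norm at most $K\lambda_0$. This proves (4).

**Step 3: one epoch.** Define

$$d_k=\sup_{k\le l\le l'}\Big|\sum_{l\le i<l'}\alpha_iG_i^\top f(z_i;w^*)\Big|+(1+|w^*|)\sup_{i\ge k}\varepsilon_i.$$

Since $F(w^*)=0$, (3) gives $d_k\to0$.

Take a late index $k_0$. We may assume that beyond it $\alpha_k\le n^{-3}$ and $\varepsilon_k\le n^{-3}$. We may also assume that the sums in (3) with $Y_k=\alpha_kG_k$, over any interval beyond $k_0$, have norms totalling at most $n^{-3}$ over $z$. For $1\le j\le n$, let $k_j$ be the first index with $t_{k_j}\ge t_{k_0}+jh$. Put

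$$\rho=|w_{k_0}-w^*|,\quad d=d_{k_0},\quad F_0=F(w_{k_0}),\quad\Omega=\max_{k_0\le k\le k_n}|w_k-w_{k_0}|.$$

During the epoch $[k_0,k_n)$,

$$\Delta_i\phi_i=f(z_i;w^*)+\big[f(z_i;w_{k_0})-f(z_i;w^*)\big]+O(\Omega+n^{-3}\rho+d).$$

As a function of $z_i$, the bracket has norm at most $\rho$ and $\zeta$-mean $F_0$. So for $k_0\le k\le l\le k_n$,

$$w_l-w_k=\sum_{k\le i<l}\alpha_iG_i^\top F_0+O(T\Omega+n^{-3}\rho+d).\tag{5}$$

For $p$ large in terms of $\sigma$, this gives $\Omega\le K(T\rho+d)$. Since $T^2=h$, the error in (5) is then $O(h\rho+d)$.

Let $u=C^{-1}F_0$. Set $\pi_t=\pi_{[k_j,k_{j+1})}$ for $jh\le t<(j+1)h$, and define

$$x(t)=w_{k_0}+\int_0^tA_{\pi_{t'}}^\top u\,dt'.$$

Each of the $n$ intervals has $h_I=h+O(n^{-3})$. Summing (4) over them and using (5) gives

$$|w_k-x(t)|\le K(h\rho+d)\quad\text{for }k_j\le k\le k_{j+1},\ \ jh\le t\le(j+1)h.\tag{6}$$

Every action taken in the epoch satisfies

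$$\Delta(z_k;w_k)-\Delta(z_k,a_k;w_k)\le2\varepsilon_k(1+|w_k|)\le K(h\rho+d).$$

Together with (6), this gives $\operatorname{gap}(\pi_t,x(t))\le K(h\rho+d)$.

**Step 4: descent.** We have $|u|\le K\rho$, $\ |A_\pi^\top u|^2\ge\mu J(w_{k_0})$ and $\rho^2\le J(w_{k_0})/\sigma^2$. By Lemma 2 and (6),

$$\begin{aligned}J(w_{k_n})&=J(w_{k_0})+2u^\top\big(F(w_{k_n})-F_0\big)+O(\Omega^2)\\&\le(1-2\mu T)J(w_{k_0})+K\big(T\rho^2/p+n\rho d+d^2\big)\\&\le(1-2\mu T+KT/p)J(w_{k_0})+Kpn^3d^2.\end{aligned}$$

The last line uses $n\rho d\le T\rho^2/p+pn^3d^2$. Choose $p$ so large that also $K/p\le\mu-\nu$. This fixes $\lambda_0$. The length $t_{k_n}-t_{k_0}$ tends to $T$ as $k_0\to\infty$. So there are constants $\theta<1$ and $K'$ such that every late epoch satisfies

$$J(w_{k_n})\le\theta\,e^{-2\nu(t_{k_n}-t_{k_0})}J(w_{k_0})+K'd_{k_0}^2.\tag{7}$$

**Step 5: convergence and rate.** Let

$$E_k=\max\Big\{e^{-\nu t_k},\ \max_{i\le k}e^{-\nu(t_k-t_i)}d_i\Big\}.$$

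Then $E_k\to0$, $E_k\ge d_k$, and $E_l\ge e^{-\nu(t_l-t_k)}E_k$ for $l\ge k$. By (7), $J(w_k)/E_k^2$ is bounded along the endpoints of consecutive epochs. The bound on $\Omega$ covers the indices in between. Hence $|w_k-w^*|=O(E_k)$, which proves convergence.

Now let $\alpha_k=\alpha_1/k$. Split the sum in $d_k$ using Assumption 2.1.

- In the martingale part, replace $G_i$ by $G_i\mathbb I(|G_i|\le20/\sigma^2)$, which changes finitely many terms. Without the weights $\alpha_i$, the increments are bounded. The maximal Azuma inequality at dyadic times and Borel–Cantelli bound the partial sums by $O(\sqrt{k\log\log k})$. Summation by parts bounds the weighted tails by $O(\sqrt{\log\log k/k})$.
- By summation by parts, the $H$ part is $O(\alpha_k+\sum_{i\ge k}\alpha_i\beta_i)$. This is $o(k^{-1/2})$ by Cauchy–Schwarz.

So $d_k=O(\sqrt{\log\log k/k})$. Since $e^{-\nu(t_k-t_i)}\le(i/k)^{1/2}$, the same bound holds for $E_k$. **Q.E.D.**

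### Proof of Proposition 4.1

We describe the example before scaling, by specifying $\psi$. Any $\psi$ arises from $\hat x=(\phi-\psi)/\gamma$ when $\gamma>0$. There are two equally likely queries:

- $\phi=(1,0)^\top$ has one action, with $\psi=(1,0)^\top$ and reward $1$.
- $\phi=(0,1)^\top$ has two actions, with $\psi=(\pm2,1)^\top$ and reward $0$.

Every $A_\pi$ has determinant $1/4$, and $w^*=(1,2)^\top$. Take $w_1=0$ and $\alpha_k=1/(10k)$. Call $k$ a *visit* if the first coordinate of $w_k$ is negative. Let $\beta_k=1/(j+1)$ at the $j$th visit, and $\beta_k=2^{-k-5}$ at all other times. It suffices to show that there are infinitely many visits, since then $\sum\beta_k=\infty$ and $w_k\not\to w^*$.

The update preserves the form $G_k=\begin{pmatrix}1&0\\\theta_k&1\end{pmatrix}$, and we start from $\theta_1=3/2$. At a visit, $\theta_k$ can only move toward $2$. The other steps lower it by at most $1/8$ in total. So $11/8\le\theta_k<2$. The error $x_k=w_k-w^*$ never vanishes, because $|x_{k+1}-x_k|\le5\alpha_k|x_k|\le|x_k|/2$.

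Consider the event of finitely many visits. On it, $\theta_k=\theta_\infty+O(2^{-k})$ with $\theta_\infty\in(1,2)$. Eventually $x_{k+1}=(I+\alpha_kB_k)x_k$, where $B_k$ equals $-(1,0)^\top(1,0)$ or $(\theta_k,1)^\top(2,-1)$ according to the query. The conditional mean of $B_k$ is $\bar B(\theta_k)$, with

$$\bar B(\theta)=\frac12\begin{pmatrix}2\theta-1&-\theta\\2&-1\end{pmatrix}.$$

Its trace is $\theta-1\in(0,1)$ and its determinant is $1/4$. So it has a non-real eigenvalue $\lambda(\theta)$ with positive real part, and a left eigenvector $\ell(\theta)$ smooth in $\theta$. The complex number $y_k=\ell(\theta_k)^\top x_k$ has modulus comparable to $|x_k|$, and

$$y_{k+1}/y_k=1+\alpha_k\lambda(\theta_\infty)+\alpha_km_k+O(2^{-k}),\qquad m_k=\ell(\theta_k)^\top\big(B_k-\bar B(\theta_k)\big)x_k/y_k.$$

The $m_k$ are martingale differences, dominated by a predictable sequence that is bounded on this event. So $\sum\alpha_km_k$ converges almost surely there, and $y_ke^{-\lambda(\theta_\infty)t_k}$ has a non-zero limit. Thus $x_k$ spirals outward with angular steps tending to zero, and its first coordinate is unbounded below. This contradicts the finiteness of the visits, so the event has probability zero. **Q.E.D.**

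### A Lyapunov Inequality for Algorithm 2

From here on, $K$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. Let $\pi_k$ be the greedy policy for $w_k$, and define

$$\bar G_1=A_{\pi_1},\qquad\bar G_{k+1}=(1-4\alpha)\bar G_k+4\alpha A_{\pi_k},\qquad D_k=G_k-\bar G_k,\qquad e_k=g_k-F(w_k).$$

For $\alpha\le1/4$, each $\bar G_k$ equals some $A_\pi$, and $|G_k|\le1$, $|D_k|\le2$. Let

$$L_k=|g_k|^2+\tfrac14|G_k^\top g_k|^2+\tfrac14|D_k^\top g_k|^2,\qquad\text{so that}\quad|g_k|^2\le L_k\le\tfrac94|g_k|^2.$$

The next lemma uses only lines 1–3 of Algorithm 2 with i.i.d. queries. It holds for any square-integrable, $\mathcal F_k$-measurable $g_k$.

**Lemma 3.** There is an absolute $c\in(0,1/4]$ with the following property. Let $\alpha\le c^2\sigma^6$, $N=\lceil c\sigma^3/\alpha\rceil$, $h=N\alpha$ and $q=h\sigma^2/9$. For every $k$, with $\omega=\max_{k\le i\le k+N}\|e_i-e_k\|_2$,

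$$\mathbb EL_{k+N}\le(1-q)\,\mathbb EL_k+K\omega^2/q,\qquad\max_{k\le i\le k+N}\|g_i\|_2\le2\|g_k\|_2+2\omega.$$

*Proof.* Note that $c\sigma^3\le h\le2c\sigma^3\le1/2$ and $\alpha\le h^2$. Write $g,G,D$ for the values at time $k$, and $\delta g,\delta G,\delta D$ for their increments over $N$ steps. Put $v=G^\top g$ and $y=D^\top g$.

Let $\Omega=\max_i\|g_i-g\|_2$, with $i$ ranging over $[k,k+N]$. Since $F$ is 1-Lipschitz, $\Omega\le h(\|g\|_2+\Omega)+\omega$. So $\Omega\le2(h\|g\|_2+\omega)$, which gives the second claim. On every path, $|G_i-G|\le8h$ and $|D_i-D|\le16h$.

For $(i-k)\alpha\le t<(i-k+1)\alpha$ we have

$$\|w_i-w_k-tv\|_2\le8h^2\|g\|_2+h\Omega+\alpha\|g\|_2\le K(h^2\|g\|_2+h\omega).$$

As $\operatorname{gap}(\pi_i,w_i)=0$, a bound of the same form holds for $\|\operatorname{gap}(\pi_i,w_k+tv)\|_2$. Apply Lemma 1 on each path, using the policy $\pi_i$ at these times $t$, with $\tau=h^{4/3}$. With $\bar A=N^{-1}\sum_{k\le i<k+N}A_{\pi_i}$, we obtain

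$$\delta g=-h\bar Av+R,\qquad\|R\|_2\le h^{4/3}\|v\|_2+K(h^{5/3}\|g\|_2+\omega).$$

The matrix recursions give

$$\delta G=4h(\bar A-G)+S+O(h^2),\qquad\delta D=-4hD+S+O(h^2),$$

where $S=4\alpha\sum_{k\le i<k+N}(\phi_i\psi_i^\top-A_{\pi_i})$ has $\mathbb E[S\mid\mathcal F_k]=0$. Expanding the squares,

$$L_{k+N}-L_k=2g^\top\delta g+\tfrac12v^\top(\delta G^\top g+G^\top\delta g)+\tfrac12y^\top(\delta D^\top g+D^\top\delta g)+O(h^2|g|^2+|\delta g|^2).$$

Substitute the increments. The term $-2hg^\top\bar Av$, whose sign is unknown, cancels against the term $2hv^\top\bar A^\top g$ that comes from $\delta G$. The terms containing $S$ have mean zero. The remaining terms of order $h$ are

$$-2h|v|^2-2h|y|^2-\tfrac h2v^\top G^\top\bar Av-\tfrac h2y^\top D^\top\bar Av\ \le\ -h(|v|^2+|y|^2).$$

Let $Q=\mathbb E(|v|^2+|y|^2)$. We have shown that

$$\mathbb EL_{k+N}-\mathbb EL_k\le-hQ+K\big(h^{4/3}\|g\|_2\|v\|_2+h^{5/3}\|g\|_2^2+\|g\|_2\,\omega+\omega^2\big).$$

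Since $v-y=\bar G_k^\top g$, we have $Q\ge\sigma^2\|g\|_2^2/2$. The first two error terms therefore total at most $Kc^{1/3}hQ$, which is at most $hQ/4$ for small $c$. The last two total at most $hQ/4+K\omega^2/q$. Finally, $hQ/2\ge q\,\mathbb EL_k$. **Q.E.D.**

### Proof of Theorem 5.1

Let $\rho=|w_1-w^*|$. Condition 2 lets us apply Lemma 3. With its notation,

$$\kappa:=(qN)^{-1/2}\le K\sigma^{-4}n^{-1/4},\qquad N/q=9\sqrt n/\sigma^2.$$

For the analysis, continue the run up to $n'$, the least multiple of $N$ greater than $n$.

**Step 1: the estimation error.** Let $\xi_k(w)=f(z_k;w)-F(w)$ and

$$\chi_k=\xi_k(w_k)+k\big(\xi_k(w_{k+1})-\xi_k(w_k)\big).$$

Both $w_k$ and $w_{k+1}$ are $\mathcal F_k$-measurable, so $\chi_k$ is a martingale difference. Line 4 of the algorithm gives $ke_{k+1}=(k-1)e_k+\chi_k$. Also, $f(z;\cdot)$ is 1-Lipschitz. Hence

$$e_{k+1}=\frac1k\sum_{i\le k}\chi_i,\qquad\|\chi_k-f(z_k;w^*)\|_2\le\|w_k-w^*\|_2+k\alpha\|g_k\|_2.\tag{8}$$

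Let $X=\max_{k\le n'}\|\chi_k\|_2$, which is finite. Then $\|e_{k+1}\|_2\le X/\sqrt k$. We bound the iterates in terms of $X$, and then bound $X$.

**Step 2: the first block.** Let $W=\max_{k\le N+1}\|w_k-w^*\|_2$. We have $g_1=0$, and $\|g_k\|_2\le W+X/\sqrt{k-1}$ for $2\le k\le N+1$. So $W\le\rho+hW+2hX/\sqrt N$. It follows that

$$W+\|g_{N+1}\|_2+\max_{k\le N}k\alpha\|g_k\|_2\le K(\rho+X/\sqrt N).\tag{9}$$

**Step 3: later blocks.** Let $j\ge1$ and $k=jN+1\le i\le k+N$. By (8),

$$e_i-e_k=\frac1{i-1}\sum_{k\le l<i}\chi_l-\frac{i-k}{i-1}\,e_k.$$

So on this block $\omega\le2X/(j\sqrt N)$. Iterating Lemma 3 gives

$$\mathbb EL_{jN+1}\le(1-q)^{j-1}\mathbb EL_{N+1}+K\kappa^2X^2\sum_{i=1}^{j-1}\frac{(1-q)^{j-1-i}}{i^2}.$$

Splitting the sum at $j/2$ bounds it by $Ke^{-qj/2}+K\min\{1,1/(qj^2)\}\le K/(1+qj)^2$. With (9) and the second part of Lemma 3, we get

$$\|g_k\|_2\le K\Big(\rho e^{-qj/2}+\frac{\kappa X}{1+qj}\Big)\quad\text{for }jN<k\le(j+1)N.\tag{10}$$

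For these $k$, (1) gives $\|w_k-w^*\|_2\le(\|g_k\|_2+X/\sqrt N)/\sigma$. Also $k\alpha\le2jh=18qj/\sigma^2$. So (8) and (10) give

$$\|\chi_k-f(z_k;w^*)\|_2\le K\sigma^{-2}\big(\rho e^{-qj/4}+\kappa X\big).\tag{11}$$

By (9), this also holds for $j=0$.

**Step 4: conclusion.** From (11), $X\le s+K\sigma^{-2}\rho+K\sigma^{-6}n^{-1/4}X$. By condition 2, the last coefficient is at most $1/2$. Hence $X\le K(s+\sigma^{-2}\rho)$.

The variables $\chi_k-f(z_k;w^*)$ are martingale differences. By orthogonality and (11),

$$\Big\|e_{n+1}-\frac1n\sum_{k\le n}f(z_k;w^*)\Big\|_2\le\frac K{\sigma^2n}\Big(\rho\sqrt{N/q}+\kappa X\sqrt n\Big)\le K(\sigma^{-3}\rho+\sigma^{-6}X)\,n^{-3/4}.$$

For $k=n+1$ we have $qj\ge\sigma^2\sqrt n/18$. Since $e^{-x/2}\le Kx^{-3/2}$, (10) gives the same bound for $\|g_{n+1}\|_2$. Now $F(w_{n+1})=g_{n+1}-e_{n+1}$ proves (2). The two displayed consequences follow from (1) and $C^{-1}\preceq\sigma^{-2}I$.

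Since $F$ is piecewise affine, $F(w^*+x)=F'(x)$ for small $x$. The map $F'$ is positively homogeneous. It is the map $F$ of the problem with zero rewards and with menus restricted to the actions greedy at $w^*$, so it is a homeomorphism by Proposition 3.1. Thus $\sqrt n(w_{n+1}-w^*)=(F')^{-1}(\sqrt nF(w_{n+1}))$ with probability tending to one. The limit law follows from (2) and the central limit theorem. **Q.E.D.**

### Proof of Proposition 5.1

In this proof, constants may depend on the instance. Let $\theta(\zeta')=\mathbb E_{\zeta'}f(z;w^*)$, where $w^*$ is the solution for $\zeta$. This is the mean of a fixed function in a multinomial model. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives, for any estimators $\hat\theta_n$,

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|\zeta'-\zeta\|_1\le c/\sqrt n}n\,\mathbb E_{\zeta'}\big|C^{-1/2}(\hat\theta_n-\theta(\zeta'))\big|^2\ge\operatorname{tr}(C^{-1}\Sigma).$$

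Put $\delta=\|\zeta'-\zeta\|_1$, and let $F_{\zeta'}$ be the map $F$ under $\zeta'$. For every $w$,

$$|F_{\zeta'}(w)-F(w)-\theta(\zeta')|\le\delta|w-w^*|\le\frac\delta\sigma\big(|F(w)+\theta(\zeta')|+|\theta(\zeta')|\big).$$

Both $\theta(\zeta')$ and the change in $C$ are $O(\delta)$. So, uniformly in $w$,

$$\sqrt{J_{\zeta'}(w)}\ge(1-O(\delta))\,\big|C^{-1/2}(F(w)+\theta(\zeta'))\big|-O(\delta^2).$$

Taking $\hat\theta_n=-F(\hat w_n)$ gives the lower bound.

The quantities $\sigma$, $w^*$, $C$ and $\Sigma$ are continuous in the query law; for $w^*$ this follows from (1). So Theorem 5.1 holds uniformly near $\zeta$, which gives equality for Algorithm 2. **Q.E.D.**

### Proof of Theorem 5.2

Condition on the start of a round. Now $e_1=0$ and $e_{k+1}-e_k=\xi_k(w_{k+1})-\xi_k(w_k)$. So $e_k$ is a martingale whose increments have $L^2$ norm at most $\alpha\|g_k\|_2$.

Take $\alpha=c'\sigma^7$, with $c'\le c^2$ a small absolute constant. For $j\ge0$, let $\ell_j=\mathbb EL_{jN+1}$, and let $\omega_j$ be the value of $\omega$ on the block starting at $jN+1$. The second part of Lemma 3 gives $\omega_j^2\le8\alpha h(\ell_j+\omega_j^2)$, so $\omega_j^2\le16\alpha h\ell_j$. Since $q\ge c\sigma^5/9$, the first part gives, for small $c'$,

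$$\ell_{j+1}\le(1-q+K\alpha\sigma^{-2})\ell_j\le(1-q/2)\ell_j.$$

Consequently $\|e_k\|_2^2\le\sum_j\omega_j^2\le288\,\alpha\sigma^{-2}\ell_0$ for all $k$. End the round after $\lceil8/q\rceil$ blocks, which is $O(\sigma^{-9})$ steps. As $\ell_0\le\frac94|F(w_1)|^2$, the final weights satisfy

$$\mathbb E|F(w)|^2\le2\big(e^{-4}+288c'\big)\cdot\tfrac94|F(w_1)|^2\le\tfrac12|F(w_1)|^2$$

for small $c'$. Each round uses $|\mathcal Z|+O(\sigma^{-9})$ queries. **Q.E.D.**
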